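\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}_n}

\title{Exact limits of robust estimation in GARCH models\\ with history-dependent innovation outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a Gaussian GARCH$(p,q)$ model can be estimated when each innovation is replaced, with a known probability $\ep<1/2$, by an outlier whose law may depend on the past. The parameter ranges over a compact convex set on which all coefficients are positive. For fixed $\ep>0$, a continuous function of the parameter is consistently estimable if and only if it is a function of the dominant root $\lambda$ of the volatility recursion, which equals $\beta$ in GARCH$(1,1)$. If the parameter set is wide enough, $\ep$ is bounded away from $1/2$ and $n\ep^2\ge\log n$, the minimax error in probability for $\log\lambda$ is
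\[
(1+o(1))\,\rho(\ep)\,\frac{\log\log(n\ep^2)}{2\log(n\ep^2)},
\]
where $\rho(\ep)$ is an explicit constant of order $\ep$. Thus no procedure can extend the root-$n$ theory of the density power divergence (DPD) posterior to such data. The DPD-based posterior itself misses the bound: for every fixed positive tuning parameter, its worst-case asymptotic bias for $\log\lambda$ is at least of order $\ep$. Restricting it to a confidence set gives the optimal rate and, for fixed $\ep$, preserves its Bernstein--von Mises limit on clean data.
\end{abstract}

\section{Introduction}

In a volatility model, an outlier acts twice. It is a bad observation when it arrives, and it then enters every later conditional variance. Many estimators have been designed to limit this damage; see, for example, \citet{kunsch1984} for autoregressions and \citet{mancini2005} and \citet{muler2008} for conditionally heteroscedastic models. One line of work uses the density power divergence (DPD) of \citet{basu1998}. It was applied to GARCH models by \citet{lee2009} and turned into a pseudo-posterior by \citet{ghosh2016}. Recently, \citet{lee2026} combined the two. They proved that, on uncontaminated stationary data, the DPD-based posterior satisfies a Bernstein--von Mises theorem and its mean is root-$n$ consistent.

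Their evidence for robustness includes a simulation in which each Gaussian innovation is pushed away from zero by five units with probability $0.01$. The contaminated innovations in this design are still i.i.d. After rescaling, the data therefore follow a GARCH model with the same $\beta$, for which even the Gaussian quasi-likelihood is consistent under the usual conditions \citep{francq2004}. Their Tables 3 and 4 agree with this: at $n=2000$ the ordinary posterior means of $\beta$ average $0.382$ and $0.796$, against true values $0.4$ and $0.8$. There is little reason, however, for outliers to have the same law in calm and in turbulent markets. We ask how much of the clean theory can be kept when that law may depend on the past.

Two earlier results suggest opposite answers. For i.i.d.\ data, two distributions within total variation $\ep/(1-\ep)$ of each other have a common $\ep$-contamination, which rules out consistency (see \citealp{huber1965,chen2018}). On the other hand, \citet{diakonikolas2026} showed that linear regression with clean i.i.d.\ Gaussian covariates and covariate-dependent outliers in the response admits consistent estimation. By using extreme design points, they obtained the minimax rate $n^{-1/2}+\ep/\sqrt{\log(n\ep^2+e)}$ in fixed dimension, up to constants. Their work is the closest to ours, and we use both of its guiding ideas: matching conditional laws for the lower bound, and selecting rare informative regressors for the upper bound. In a GARCH model, though, the regressors are past observations. They are contaminated, and the outliers influence their distribution. Contamination that depends on the past has been studied in sequential testing by \citet{saha2024}, but we know of no minimax result of this kind for GARCH models.

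We obtain three results for the Gaussian GARCH$(p,q)$ model with positive coefficients, a compact convex parameter set and a known contamination level. First, for fixed $\ep$, only the dominant root $\lambda$ of the volatility recursion, and functions of it, can be estimated consistently. Second, when $n\ep^2\ge\log n$ and the parameter set is wide enough, we find the minimax error, including its constant, for $\log\lambda$ and for the logarithm of each ARCH$(\infty)$ lag coefficient. The answer comes from a sharp threshold: the sample isolates lags up to $2\log(n\ep^2)/\log\log(n\ep^2)$, and no further. Third, we construct a contaminated process on which the DPD-based posterior is inconsistent for $\lambda$, and we show that a restriction of this posterior is rate optimal.

Section \ref{sec:main} gives the model and the results, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

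\section{Main results}\label{sec:main}

Let $p,q\ge1$ and $\T=(\omega,\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)$. Put $\mathcal A_\T(z)=\sum_{i=1}^p\alpha_iz^i$ and $\mathcal B_\T(z)=1-\sum_{j=1}^q\beta_jz^j$, and define the ARCH$(\infty)$ coefficients by
\[
b_0(\T)=\frac{\omega}{\mathcal B_\T(1)},\qquad \sum_{j\ge1}b_j(\T)z^j=\frac{\mathcal A_\T(z)}{\mathcal B_\T(z)}.
\]
With the initial values $X_t=0$ and $\sigma_t^2(\T)=b_0(\T)$ for $t\le0$, the GARCH recursion reads
\begin{equation}\label{sig}
\sigma_t^2(\T)=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2(\T)=b_0(\T)+\sum_{j=1}^{t-1}b_j(\T)X_{t-j}^2 .
\end{equation}
The \emph{dominant root} $\lambda(\T)$ is the unique positive solution of
\[
\beta_1\lambda^{-1}+\cdots+\beta_q\lambda^{-q}=1 .
\]
It is the rate at which the conditional variance relaxes when no new shocks arrive. For GARCH$(1,1)$, we have $\lambda=\beta$ and $b_j=\alpha\beta^{j-1}$ for $j\ge1$.

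Let $\mF_t=\sigma(X_1,\ldots,X_t)$. We write $\mP_\ep(\T)$ for the set of laws of $\{X_t\mid t\ge1\}$ under which
\begin{equation}\label{model}
X_t=\sigma_t(\T)\eta_t,\qquad \eta_t\mid\mF_{t-1}\ \sim\ (1-\ep)N(0,1)+\ep H_t,
\end{equation}
where $H_t$ is an arbitrary $\mF_{t-1}$-measurable distribution. Equivalently, the conditional law of $\eta_t$ dominates the measure $(1-\ep)N(0,1)$. The outlier scheme of \citet{lee2026} corresponds to a constant $H_t$. We impose no moment or stationarity condition on \eqref{model}.

Fix $\bar\ep<1/2$. The level $\ep\in(0,\bar\ep]$ is known and may depend on $n$, unless it is said to be fixed. Let $G$ be the $\chi_1^2$ distribution function. For $r>0$, the total variation distance between $N(0,1)$ and $N(0,e^r)$ is
\[
\tau(r)=G(x_r)-G(e^{-r}x_r),\qquad x_r=\frac{r}{1-e^{-r}},
\]
and $\tau(0)=0$. Define $\rho=\rho(\ep)$, $N$ and $L_n$ by
\[
\tau(\rho)=\frac{\ep}{1-\ep},\qquad N=n\ep^2,\qquad L_n=\frac{2\log N}{\log\log N}.
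\]
We have $\tau'(r)=yG'(y)$ with $y=e^{-r}x_r$. This is continuous and positive, and it tends to $(2\pi e)^{-1/2}$ as $r\downarrow0$. Hence $\rho(\ep)/\ep$ is bounded away from zero and infinity on $(0,\bar\ep]$, and it tends to $\sqrt{2\pi e}$ as $\ep\downarrow0$.

We use the following conditions on the parameter space.
\begin{enumerate}
\item[\bf P1.] $\Theta$ is a compact convex subset of $(0,\infty)^{1+p+q}$ with nonempty interior, and $\sum_j\beta_j<1$ on $\Theta$.
\item[\bf P2.] Some interior point of $\Theta$ remains an interior point when $\omega,\alpha_1,\ldots,\alpha_p$ are all multiplied by $e^{-\rho(\bar\ep)}$.
\end{enumerate}
Condition {\bf P1} is assumed throughout. Condition {\bf P2} says that the scale is not already known more precisely than the contamination allows. It follows from {\bf P1} when $\bar\ep$ is small enough.

\subsection{A lower bound for all estimators}

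For $\psi:\Theta\to\mathbb R$, define the minimax error
\[
\mR_n(\psi)=\inf\Big\{r>0\ :\ \inf_{T_n}\ \sup_{\T\in\Theta}\ \sup_{P\in\mP_\ep(\T)}P\big(|T_n-\psi(\T)|>r\big)\le\tfrac14\Big\},
\]
where $T_n$ ranges over all estimators based on $\bX=(X_1,\ldots,X_n)$. The results are the same for any level in $(0,1/2)$ in place of $1/4$.

\begin{theorem}\label{thm:lower}
Suppose that {\bf P1} and {\bf P2} hold and that $N\to\infty$. Then, for each fixed $j\ge1$,
\[
\mR_n(\log\lambda)\ge(1-o(1))\frac{\rho}{L_n},\qquad \mR_n(\log b_j)\ge(1-o(1))\frac{\rho}{2}.
\]
\end{theorem}

In particular, $\sqrt n\,\mR_n(\log\lambda)\to\infty$ whenever $\ep\sqrt n\to\infty$.

The form of the bound has a simple explanation. Contamination can hide any discrepancy of at most $\rho$ in $\log\sigma_t^2$. A change $\delta$ in $\log\lambda$ changes $\log b_j$ by about $j\delta$, so it becomes visible when $\sigma_t^2$ is dominated by a distant lag $L$. This happens when a burst is followed by $L$ innovations of size about $L^{-1/2}$, an event of probability roughly $L^{-L/2}$. About $\ep^{-2}$ such episodes are needed for a test, and the equation $nL^{-L/2}=\ep^{-2}$ gives $L\sim L_n$.

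\subsection{Attaining the bound}\label{sub:upper}

We build a confidence set by inverting tests, in the spirit of \citet{huber1968}. The tests are run on the episodes just described. Fix $a\in(0,1)$ and put
\[
L=\lfloor(1-a)L_n\rfloor,\quad m=\lceil N^{a/2}\ep^{-2}\rceil,\quad \kappa=\frac1{\log L},\quad r=(1+a)\rho,\quad \zeta=\frac{(1-\ep)\tau(r)-\ep}{2}.
\]
Let $\Lambda$ be the set of numbers $e^{-i/L}$, $i=0,1,\ldots$, that are at least $\min_\Theta\lambda$. Let $\mathcal V=\{1,2,4,\ldots,v_{\max}\}$, where $v_{\max}$ is the smallest power of two that is at least $1/\ep$. Write
\[
U_t(\mu)=\sum_{j=1}^{t-1}\mu^jX_{t-j}^2,\qquad V_t(\nu)=1+U_t(\nu e^{h_0/2}),
\]
where $h_0\in(0,1]$ depends only on $\Theta$ and is chosen in Lemma \ref{lem:memory}. For $\nu\in\Lambda$, $v\in\mathcal V$ and $1\le\ell\le L$, we define two kinds of \emph{patterns}. They occur at a time $t\in(n/2,n]$ when the corresponding inequality holds:
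\begin{align}
A(\nu,v,\ell):&\qquad v+\nu^\ell V_{t-\ell}(\nu)+\sum_{i=1}^{\ell-1}\nu^iX_{t-i}^2\ \le\ \kappa\,\nu^\ell X_{t-\ell}^2,\label{patA}\\
B(\nu,v):&\qquad V_t(\nu)\le v.\nonumber
\end{align}
Both events belong to $\mF_{t-1}$. The first isolates lag $\ell$, and the second is used to control the intercept.

A pattern is \emph{frequent} if it occurs at least $m$ times. In that case, let $\mathcal T$ be the set of its first $m$ occurrence times. We say that $\vt\in\Theta$ \emph{passes} the pattern if
\begin{equation}\label{test}
\begin{split}
\frac1m\sum_{t\in\mathcal T}I\big(X_t^2<x_r\sigma_t^2(\vt)\big)&>(1-\ep)G(x_r)-\zeta,\\
\frac1m\sum_{t\in\mathcal T}I\big(X_t^2>e^{-r}x_r\sigma_t^2(\vt)\big)&>(1-\ep)\big(1-G(e^{-r}x_r)\big)-\zeta .
\end{split}
\end{equation}
Let $\mC_n$ be the set of $\vt\in\Theta$ that pass every frequent pattern. It is relatively open in $\Theta$.

\begin{theorem}\label{thm:upper}
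Suppose that {\bf P1} holds and that $N\ge\log n$ for large $n$. With probability tending to one, uniformly over $\T\in\Theta$ and $P\in\mP_\ep(\T)$, the set $\mC_n$ contains $\T$ and all $\vt,\vt'\in\mC_n$ satisfy
\[
\max_{1\le j\le L}\Big|\log\frac{b_j(\vt')}{b_j(\vt)}\Big|\le(1+2a)\rho,\qquad
\Big|\log\frac{\lambda(\vt')}{\lambda(\vt)}\Big|\le\frac{2(1+3a)\rho}{L}.
\]
\end{theorem}

Estimate $\psi(\T)$ by the midpoint of $\inf_{\mC_n}\psi$ and $\sup_{\mC_n}\psi$. Since $a$ is arbitrary, the two theorems give the following.

\begin{corollary}\label{cor:exact}
Suppose that {\bf P1} and {\bf P2} hold and that $\sqrt{(\log n)/n}\le\ep\le\bar\ep$. Then, for each fixed $j\ge1$,
\[
\mR_n(\log\lambda)\sim\rho(\ep)\,\frac{\log\log(n\ep^2)}{2\log(n\ep^2)},\qquad \mR_n(\log b_j)\sim\frac{\rho(\ep)}2 .
\]
\end{corollary}

The constants do not depend on $p$, $q$ or $\Theta$. For GARCH$(1,1)$, the first expression is the minimax error for $\log\beta$ and the second, with $j=1$, is that for $\log\alpha$. When $\ep$ is fixed, only the first tends to zero. The next result shows that nothing beyond $\lambda$ can be recovered.

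\begin{theorem}\label{thm:only}
Suppose that {\bf P1} holds, $\ep\in(0,1/2)$ is fixed, and $\psi:\Theta\to\mathbb R$ is continuous. There are estimators that converge in probability to $\psi(\T)$ for every $\T\in\Theta$ and every $P\in\mP_\ep(\T)$ if and only if $\psi(\T)$ depends on $\T$ only through $\lambda(\T)$.
\end{theorem}

For instance, the usual persistence measure $\sum_i\alpha_i+\sum_j\beta_j$ is not consistently estimable. If $q\ge2$, no coordinate of $\T$ is.

\begin{remark}\label{rmk:omega}
The intercept is harder to estimate than the lag coefficients: $\mR_n(\log\omega)\ge c\sqrt\ep$ for every $n$, with $c>0$ depending only on $\Theta$. To see this, take two parameters that differ only by $u$ in $\omega$, and under both let an outlier set $X_t=M$. The Kullback--Leibler divergence at step $t$ is at most $Cu^2/\sigma_t^4$. The first outlier arrives after $1/\ep$ steps on average, and the total contribution of the later steps vanishes as $M\to\infty$. Thus the divergence is at most $Cu^2/\ep$ for large $M$. Taking $u$ to be a small multiple of $\sqrt\ep$ makes the total variation distance less than $1/2$.
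\end{remark}

\subsection{Application to the DPD-based posterior}

For $\gamma>0$, the posterior of \citet{lee2026} is $\pi_\gamma(\vt\mid\bX)\propto\exp(Q_n^{(\gamma)}(\vt))\pi(\vt)$, where $\pi$ is a prior density on $\Theta$, $Q_n^{(\gamma)}=\sum_{t=1}^nq_t^{(\gamma)}$, and
\[
q_t^{(\gamma)}(\vt)=\big(2\pi\sigma_t^2(\vt)\big)^{-\gamma/2}\bigg\{\frac1\gamma\exp\Big(-\frac{\gamma X_t^2}{2\sigma_t^2(\vt)}\Big)-(1+\gamma)^{-3/2}\bigg\}.
\]
For $\gamma=0$, $Q_n^{(\gamma)}$ is the Gaussian log-likelihood. As in their paper, the posterior mean is denoted by $\hat\T^{EDPE}_{\gamma,n}$. We assume that $\pi$ is continuous and positive on $\Theta$.

\begin{theorem}\label{thm:dpd}
Suppose that {\bf P1} holds and $\gamma>0$. Let $\T^*$ be an interior point of $\Theta$ at which the Gaussian GARCH model has a strictly stationary solution. There is $c_0>0$, depending only on $\Theta$, $\T^*$ and $\gamma$, with the following property. For all fixed $\ep\in(0,1/2)$ and $\delta\in(0,c_0\ep]$, there are $\T\in\Theta$ with $\lambda(\T)=e^{-\delta}\lambda(\T^*)$ and $P\in\mP_\ep(\T)$ such that, $P$-almost surely,
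\[
\pi_\gamma\Big(\Big\{\vt:\log\frac{\lambda(\vt)}{\lambda(\T)}\le\frac\delta2\Big\}\ \Big|\ \bX\Big)\longrightarrow0
\qquad\text{and}\qquad
\liminf_{n\to\infty}\ \log\frac{\lambda(\hat\T^{EDPE}_{\gamma,n})}{\lambda(\T)}\ge\frac\delta2 .
\]
\end{theorem}

The pair $(\T,P)$ in the proof does not depend on $\gamma$. Hence selecting $\gamma$ from a fixed finite set of positive values, by a forecasting criterion or in any other way, does not restore consistency.

The defect can be removed by restricting the posterior. Define
\[
\pi_\gamma^{\mC}(\vt\mid\bX)\propto\exp\big(Q_n^{(\gamma)}(\vt)\big)\,\pi(\vt)\,I(\vt\in\mC_n),
\]
with $\pi_\gamma^{\mC}=\pi_\gamma$ when $\mC_n$ is empty. This is well defined, since a nonempty relatively open subset of $\Theta$ has positive volume.

\begin{theorem}\label{thm:repair}
Suppose that {\bf P1} holds and $\gamma\ge0$.
\begin{enumerate}
\item[(i)] Let $N\ge\log n$ for large $n$. With probability tending to one, uniformly over $\T\in\Theta$ and $P\in\mP_\ep(\T)$, the set $\{\vt:|\log\lambda(\vt)-\log\lambda(\T)|\le2(1+3a)\rho/L\}$ contains the support and the mean of $\pi_\gamma^{\mC}$.
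\item[(ii)] Let $\mC_n$ be built with a fixed $\ep$, and let the data come from the uncontaminated strictly stationary Gaussian GARCH model with parameter $\T\in\Theta$. Then $\mC_n$ contains $\{\vt\in\Theta:\|\vt-\T\|\le n^{-1/3}\}$ with probability tending to one. Consequently, if the $\pi_\gamma$-mass of this ball tends to one in probability, the total variation distance between $\pi_\gamma^{\mC}$ and $\pi_\gamma$ tends to zero in probability.
\end{enumerate}
\end{theorem}

The concentration required in (ii) follows from a Bernstein--von Mises theorem with a root-$n$ consistent center. So whenever the clean-data limits of \citet{lee2026} hold, the restricted posterior has the same normal approximation, in probability.

\section{Conclusion}\label{sec:conc}

When a fixed fraction of the innovations of a Gaussian GARCH model are outliers whose law may depend on the past, the data determine only the decay rate of volatility, and they do so at a logarithmic speed. The DPD-based posterior falls short of this speed by a factor at least of order $\log n/\log\log n$. Restricting it to a confidence set closes the gap in rate, and Theorem \ref{thm:lower} shows that no further gain in rate is possible.

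These statements are asymptotic. The episodes on which the confidence set relies are rare, and we make no claim about its performance at usual sample sizes. We have also used a known contamination level, Gaussian clean innovations and the initial values in \eqref{sig}. Adaptation to $\ep$ and the exact minimax error for $\omega$ are not addressed here.

\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas \ref{lem:coef} and \ref{lem:memory} they depend only on $\Theta$. Elsewhere they may also depend on $\bar\ep$ and $a$, unless stated otherwise. For two parameters $\T$ and $\T'$, a prime marks quantities evaluated at $\T'$, and we write
\[
u_j=\log(b_j'/b_j),\qquad d_k=\max_{1\le j\le k}|u_j|.
\]

\begin{lemma}\label{lem:coef}
The following hold uniformly over $\T,\T'\in\Theta$, with $\delta=\log(\lambda'/\lambda)$.
\begin{enumerate}
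\item[(a)] $c\lambda^j\le b_j\le C\lambda^j$ for $j\ge0$. Hence $c(1+U_t(\lambda))\le\sigma_t^2(\T)\le C(1+U_t(\lambda))$.
\item[(b)] For each $a'>0$, we have $k|\delta|\le(2+a')d_k$ for all sufficiently large $k$.
\item[(c)] There is an integer $J$ such that $|\delta|\le3d_J$ and $|u_j|\le Cd_J+j|\delta|$ for $j\ge1$. In particular, $|u_j|\le C\max(j,1)\|\T'-\T\|$ for $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $w_j=\beta_j\lambda^{-j}$ are positive and sum to one. Thus
\[
\mathcal B_\T(z/\lambda)=1-\sum_{j=1}^qw_jz^j=(1-z)K(z),\qquad K(z)=\sum_{j=0}^{q-1}(w_{j+1}+\cdots+w_q)z^j .
\]
Since $w_1>0$, the only solution of $\sum_jw_jz^j=1$ in $|z|\le1$ is $z=1$. Also $K(1)\ge1$, so $K$ has no zero in the closed unit disc. By compactness, there is $R>1$ such that $|K(z)|\ge c$ for $|z|\le R$ and all $\T\in\Theta$.

Put $e_0=0$ and $e_j=b_j\lambda^{-j}$ for $j\ge1$. Then
\[
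F(z):=\sum_{j\ge1}(e_j-e_{j-1})z^j=\frac{\mathcal A_\T(z/\lambda)}{K(z)},
\]
and Cauchy's estimate gives $|e_j-e_{j-1}|\le CR^{-j}$. Hence $e_j\to F(1)\ge c$ uniformly on $\Theta$. Each $b_j$ is continuous and positive, because $b_j\ge\alpha_1\beta_1^{j-1}$ for $j\ge1$. This proves (a).

Let $g_j=e_j'-e_j$ and $\Delta=d_{p+q}+|\delta|$. By (a), $|g_j|\le C\Delta$ for $j\le p+q$. The function $KK'(F'-F)$ is a polynomial of degree less than $p+q$. Its coefficients are therefore bounded linear combinations of $g_1,\ldots,g_{p+q}$. It follows that $|F'-F|\le C\Delta$ on $|z|\le R$, and so $|g_j-g_{j-1}|\le C\Delta R^{-j}$ for all $j\ge1$. Now $u_j-j\delta=\log(1+g_j/e_j)$, and $c\le1+g_j/e_j\le C$. Combining these bounds with $|e_j-e_{j-1}|\le CR^{-j}$, we get
\begin{equation}\label{lin}
|u_j-j\delta|\le C\Delta,\qquad |(u_k-k\delta)-(u_j-j\delta)|\le C\Delta R^{-j}\qquad(1\le j\le k).
\end{equation}
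For $k\ge\max(j,p+q)$, the second inequality yields
\[
(k-j)|\delta|\le2d_k+CR^{-j}(d_k+|\delta|).
\]
Taking first $j$ and then $k$ large proves (b). For (c), choose $J\ge p+q$ such that (b) holds with $a'=1$ and $k=J$, and use the first inequality in \eqref{lin}. The last claim follows because $\log b_0,\ldots,\log b_J$ are Lipschitz on $\Theta$.
\end{proof}

For a given $\T$, let $\eta_t=X_t/\sigma_t(\T)$. The share of $\sigma_t^2(\T)$ that comes from lags beyond $j\ge0$ is
\[
W_t(j)=\frac{1}{\sigma_t^2(\T)}\sum_{j<i<t}b_iX_{t-i}^2\ \in[0,1].
\]
It vanishes for $j\ge t-1$. Since $e^{hi}-1=(e^h-1)\sum_{0\le j<i}e^{hj}$, we have
\begin{equation}\label{parts}
\frac1{\sigma_t^2(\T)}\Big(b_0+\sum_{i=1}^{t-1}e^{hi}b_iX_{t-i}^2\Big)=1+(e^h-1)\sum_{j\ge0}e^{hj}W_t(j).
\end{equation}

\begin{lemma}\label{lem:memory}
For every $\T\in\Theta$ and every data sequence,
\begin{equation}\label{prod}
W_t(j)\le C\prod_{i=1}^j(1+c\eta_{t-i}^2)^{-1},\qquad 0\le j<t.
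\end{equation}
Moreover, there is $h_0\in(0,1]$ such that $Y_t:=\sum_{j\ge0}e^{h_0j}W_t(j)$ has the following properties.
\begin{enumerate}
\item[(a)] $\E Y_t^4\le C$ under every $P\in\mP_\ep(\T)$ with $\ep\le1/2$.
\item[(b)] If $\eta_t^2\ge z_t^2$ for $t\ge1$, where $\{z_t\mid t\in\mathbb Z\}$ is i.i.d.\ $N(0,1)$, then $Y_t\le\bar Y_t$. Here $\{\bar Y_t\}$ is a stationary ergodic sequence determined by $\{z_t\}$ and $\Theta$, and $\E\bar Y_t^4<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U_t=U_t(\lambda)$. By Lemma \ref{lem:coef}(a),
\[
U_{t+1}=\lambda(U_t+X_t^2)\ge\lambda U_t(1+c\eta_t^2),\qquad W_t(j)\le \frac{C\lambda^jU_{t-j}}{1+U_t}.
\]
These inequalities give \eqref{prod}. Under $P\in\mP_\ep(\T)$,
\[
\E\big[(1+c\eta_t^2)^{-4}\mid\mF_{t-1}\big]\le\chi:=\tfrac12+\tfrac12\E(1+cz_0^2)^{-4}<1,
\]
so $\|W_t(j)\|_4\le C\chi^{j/4}$. Choose $h_0$ with $e^{h_0}\chi^{1/4}<1$. Minkowski's inequality gives (a). It also gives (b), with $\bar Y_t=C\sum_{j\ge0}e^{h_0j}\prod_{i=1}^j(1+cz_{t-i}^2)^{-1}$.
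\end{proof}

We use the following deformation of a parameter. Let $\T[\delta,s]$ be obtained from $\T$ by replacing $\alpha_i$ with $e^{s+i\delta}\alpha_i$ and $\beta_j$ with $e^{j\delta}\beta_j$, and by choosing $\omega$ so that $b_0$ becomes $e^sb_0$. The generating function shows that
\begin{equation}\label{tilt}
b_j(\T[\delta,s])=e^{s+j\delta}b_j(\T)\quad(j\ge0),\qquad\lambda(\T[\delta,s])=e^\delta\lambda(\T).
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:lower}}\\
Fix $a>0$. In this proof only, let $L=\lceil(1+a)L_n\rceil$, and put $\delta=2\rho/(L+2)$. Let $\T$ be the point in {\bf P2} and let $\T'=\T[\delta,-\rho]$. By convexity, the compact segment $\{\T[0,s]:-\rho(\bar\ep)\le s\le0\}$ lies in the interior of $\Theta$. Hence $\T'\in\Theta$ for large $n$. Put
\[
R_t=\log\frac{\sigma_t^2(\T')}{\sigma_t^2(\T)},\qquad Z_t=\sum_{j\ge L}e^{\delta(j-L)}W_t(j).
\]
By \eqref{parts}, \eqref{tilt} and $W_t(j)\le1$, we have $1\le e^{\rho+R_t}\le e^{\delta L}(1+2\delta Z_t)$ for large $n$. Therefore
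\[
-\rho\le R_t\le\rho+2\delta(Z_t-1).
\]
In particular, $|R_t|>\rho$ implies that $Z_t>1$ and $0<R_t\le\rho Z_t$.

Let $f_t$ and $f_t'$ be the centered normal densities with variances $\sigma_t^2(\T)$ and $\sigma_t^2(\T')$. We define laws $P$ and $P'$ through the conditional density of $X_t$. If $|R_t|\le\rho$, both use
\[
\frac{\max(f_t,f_t')}{1+\tau(|R_t|)}\ \ge\ (1-\ep)\max(f_t,f_t').
\]
Otherwise $P$ uses $f_t$ and $P'$ uses $f_t'$. Then $P\in\mP_\ep(\T)$ and $P'\in\mP_\ep(\T')$. By the chain rule, for every $k\ge2$ the Kullback--Leibler divergence between the two laws of $\bX$ satisfies
\begin{equation}\label{KL}
\mathrm{KL}=\frac12\sum_{t=1}^n\E_P\big[(R_t+e^{-R_t}-1)I(R_t>\rho)\big]\le\frac{\rho^2}4\sum_{t=1}^n\E_PZ_t^k .
\end{equation}

Under $P$, the conditional density of $\eta_t$ is at most $e^{\rho/2}\le C$. Hence
\[
\E_P\big[(1+c\eta_t^2)^{-k}\mid\mF_{t-1}\big]\le C\int_{\mathbb R}\frac{dx}{1+ckx^2}\le\frac{C_1}{\sqrt k},
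\]
and \eqref{prod} gives $\|W_t(j)\|_k\le C(C_1/\sqrt k)^{j/k}$. Take $k=\lceil L/\log L\rceil$. Since $\delta k\to0$, we have $e^\delta(C_1/\sqrt k)^{1/k}\le e^{-1/k}$ for large $n$. By Minkowski's inequality, $\|Z_t\|_k\le Ck(C_1/\sqrt k)^{L/k}$. Thus
\[
\E_PZ_t^k\le(Ck)^k\Big(\frac{C_1}{\sqrt k}\Big)^{L}=\exp\Big\{-\Big(\frac12+o(1)\Big)L\log L\Big\}=N^{-1-a+o(1)} .
\]
As $n\rho^2\le CN$, the divergence \eqref{KL} tends to zero, and so does the total variation distance.

An estimator that is within less than $|\psi(\T')-\psi(\T)|/2$ of the truth with probability at least $2/3$ under both laws would force this distance to be at least $1/3$. Hence, for large $n$,
\[
\mR_n(\log\lambda)\ge\frac\delta2=\frac{\rho}{L+2},\qquad\mR_n(\log b_j)\ge\frac{\rho-j\delta}2 .
\]
Since $a$ is arbitrary, the theorem follows.\hfill$\Box$\medskip

The next lemma records two standard Chernoff bounds in the form that we need.

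\begin{lemma}\label{lem:chernoff}
Let $\{\mathcal G_i\}$ be a filtration. For $i$ in a finite range, let $I_i\in\{0,1\}$ be $\mathcal G_{i-1}$-measurable, and let $E_i\in\mathcal G_i$ satisfy $P(E_i\mid\mathcal G_{i-1})\ge w$ on $\{I_i=1\}$. Put $T=\sum_iI_i$ and $S=\sum_iI_iI(E_i)$. Then, for $m,M,\zeta>0$,
\[
P\big(T=m,\ S\le m(w-\zeta)\big)\le e^{-2m\zeta^2},\qquad P\big(T\ge M,\ S\le wM/4\big)\le e^{-wM/4}.
\]
\end{lemma}

\begin{proof}
Successive conditioning gives $\E[e^{-yS}(1-w+we^{-y})^{-T}]\le1$ for $y>0$. For the first bound, apply Markov's inequality with $y=4\zeta$ and Hoeffding's inequality $1-w+we^{-y}\le e^{-yw+y^2/8}$. For the second, take $y=1$ and use $1-w+w/e\le e^{-w/2}$.
\end{proof}

We return to the notation of Subsection \ref{sub:upper}. Given the true parameter $\T$, fix $\nu\in\Lambda$ with $\lambda(\T)\le\nu\le e^{1/L}\lambda(\T)$, and write $V_t=V_t(\nu)$. Let $v^*$ be the smallest $v\in\mathcal V$ for which $B(\nu,v)$ is frequent, with $v^*=v_{\max}$ if there is none. The following lemma shows that outliers cannot suppress the informative episodes.

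\begin{lemma}\label{lem:freq}
Let $N\ge\log n$. With probability tending to one, uniformly over $\T\in\Theta$ and $P\in\mP_\ep(\T)$, the patterns $A(\nu,v^*,\ell)$, $1\le\ell\le L$, are all frequent.
\end{lemma}

\begin{proof}
Write $\sigma_t=\sigma_t(\T)$ and take $n$ large. Choose $M\ge n/(7L)$ disjoint blocks of $3L$ consecutive times in $(n/2,n]$. Call a block with first time $t_0$ \emph{ready at level $v$} if
\[
v/2\le V_{t_0}\le L\sigma_{t_0}^2 .
\]
This event belongs to $\mF_{t_0-1}$.

By the definition of $v^*$ and the bound $V_t\ge1$, fewer than $m$ times $t\in(n/2,n]$ satisfy $V_t<v^*/2$. Moreover, $m/M\le CLN^{a/2-1}\to0$. Next, $\nu e^{h_0/2}\le\lambda(\T)e^{h_0}$, so Lemma \ref{lem:coef}(a) and \eqref{parts} give $V_t\le C\sigma_t^2(1+Y_t)$. By Lemma \ref{lem:memory}(a), the expected number of blocks with $V_{t_0}>L\sigma_{t_0}^2$ is at most $CM/L$. Hence, with probability at least $1-C/L$, at least $M/2$ blocks are ready at level $v^*$.

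Now fix nonrandom $v\in\mathcal V$ and $\ell\le L$, and consider a block that is ready at level $v$. Put $s=t_0+L+1$. For a large constant $K$, let $E$ be the event that
\[
\eta_{t_0}^2\ge L,\qquad\eta_{t_0+i}^2\ge K\ \ (1\le i\le L),\qquad\eta_s^2\ge L,\qquad\eta_{s+i}^2\le\kappa^2/L\ \ (1\le i<\ell).
\]
The conditional law of each $\eta_t$ dominates $\frac12N(0,1)$. Therefore
\[
P(E\mid\mF_{t_0-1})\ge w:=e^{-CL}\Big(\frac{c\kappa}{\sqrt L}\Big)^L=N^{-1+a+o(1)}.
\]
We claim that, on $E$, the pattern $A(\nu,v,\ell)$ occurs at time $s+\ell$, which lies in the block.

First, $X_{t_0}^2\ge V_{t_0}\ge v/2$. Whenever $X_t^2\ge V_t$, we have
\[
V_{t+1}=1+\nu e^{h_0/2}(V_t-1+X_t^2)\le5X_t^2,\qquad\sigma_{t+1}^2\ge\alpha_1X_t^2 .
\]
If $K$ is large enough, $\eta_{t+1}^2\ge K$ then implies $X_{t+1}^2\ge\max(V_{t+1},X_t^2/\nu)$. By induction, $X_{s-1}^2\ge\max(V_{s-1},\nu^{-L}v/2)$. Put $S=X_s^2$. Since $S\ge\alpha_1LX_{s-1}^2$, we obtain
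\begin{equation}\label{burst}
\nu^{-L}v+V_s\le7X_{s-1}^2\le CS/L\le\kappa S/2 .
\end{equation}
Second, we show by induction that
\begin{equation}\label{calm}
\nu^{-i}X_{s+i}^2\le\frac{\kappa S}{2L},\qquad1\le i<\ell.
\end{equation}
If this holds for all smaller indices, then Lemma \ref{lem:coef}(a), $\lambda(\T)\le\nu$ and \eqref{burst} give
\[
\nu^{-i}\sigma_{s+i}^2\le C\Big(\nu^{-i}+U_s(\nu)+S+\sum_{k=1}^{i-1}\nu^{-k}X_{s+k}^2\Big)\le3CS .
\]
Multiplying by $\eta_{s+i}^2\le\kappa^2/L$ proves \eqref{calm}, because $\kappa\to0$. Adding \eqref{burst} and \eqref{calm} and multiplying by $\nu^\ell$ gives \eqref{patA} at time $s+\ell$. This proves the claim.

Finally, $wM/8\ge\ep^{-2}N^{a+o(1)}\ge m$. By the second bound in Lemma \ref{lem:chernoff}, the probability that at least $M/2$ blocks are ready at level $v$ while $A(\nu,v,\ell)$ is not frequent is at most $e^{-m}$. There are at most $CL\log n\le CN^2$ pairs $(v,\ell)$, and $m\ge N^{a/2}$. A union bound therefore covers the random level $v^*$.
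\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}}\\
We have $2\zeta=(1-\ep)(\tau(r)-\tau(\rho))\ge c\ep$. Apply the first bound in Lemma \ref{lem:chernoff}, with $I_t$ indicating that $t$ is one of the first $m$ occurrences of a given pattern. The probability that this pattern is frequent and $\T$ fails it is at most $2\exp(-cN^{a/2})$. There are at most $CL^2\log n\le CN^2$ patterns, so $P(\T\in\mC_n)\to1$ uniformly. From now on, we assume that $\T\in\mC_n$, that the conclusion of Lemma \ref{lem:freq} holds, and that $n$ is large. The rest of the argument is deterministic.

The two right-hand sides in \eqref{test} add up to one. So if $\vt$ satisfies the first inequality and $\vt'$ the second, some $t\in\mathcal T$ has $e^{-r}x_r\sigma_t^2(\vt')<X_t^2<x_r\sigma_t^2(\vt)$. Thus, for all $\vt,\vt'\in\mC_n$,
\begin{equation}\label{key}
\text{every frequent pattern has an occurrence $t$ with }\ \sigma_t^2(\vt')<e^r\sigma_t^2(\vt).
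\end{equation}

\emph{Step 1: a rough bound on $\lambda$.} At an occurrence $t$ of $A(\nu,v^*,L)$, put $S=X_{t-L}^2>0$. By Lemma \ref{lem:coef}(a) and \eqref{patA},
\[
\sigma_t^2(\vt)\ge c\lambda(\vt)^LS\quad\text{for all }\vt,\qquad\sigma_t^2(\vt)\le C\big(\lambda(\vt)^L+\kappa\nu^L\big)S\quad\text{if }\lambda(\vt)\le\nu.
\]
In particular, $c\nu^LS\le\sigma_t^2(\T)\le C\nu^LS$. Let $\vt\in\mC_n$, and apply \eqref{key} to $\T$ and $\vt$ in both orders. One order gives $\lambda(\vt)^L\le C\nu^L$. If $\lambda(\vt)\le\nu$, the other gives $c\nu^L\le\lambda(\vt)^L+\kappa\nu^L$. Since $\kappa\to0$, we conclude that $|\log(\lambda(\vt)/\nu)|\le C/L$. Hence
\begin{equation}\label{rough}
c\,\nu^je^{-Cj/L}\le b_j(\vt)\le C\nu^je^{Cj/L},\qquad j\ge0,\quad\vt\in\mC_n .
\end{equation}

\emph{Step 2: the intercept.} Let $\vt,\vt'\in\mC_n$, and let $D$ be the value of $d_L$ for this pair. To prove the first bound in the theorem, we may assume that $D\ge r$. By Lemma \ref{lem:coef}(b) and (c), $|u_j|\le CD(1+j/L)$ for $j\ge1$. Since $|b_j'-b_j|\le|u_j|\max(b_j,b_j')$, it follows from \eqref{rough} that
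\begin{equation}\label{diff}
|b_j'-b_j|\le CD\,\nu^je^{Cj/L},\qquad j\ge1 .
\end{equation}
For large $n$, we also have
\begin{equation}\label{absorb}
\nu^{\ell+i}e^{C(\ell+i)/L}\le e^C\nu^\ell(\nu e^{h_0/2})^i,\qquad0\le\ell\le L,\quad i\ge0.
\end{equation}
We claim that
\begin{equation}\label{inter}
|b_0'-b_0|\le CDv^* .
\end{equation}
If $v^*=v_{\max}$, this holds because $Dv^*\ge r/\ep\ge c$. Otherwise $B(\nu,v^*)$ is frequent. At each of its occurrences, \eqref{rough}--\eqref{absorb} with $\ell=0$ give
\[
\sigma_t^2(\vt)\le Cv^*,\qquad\big|\sigma_t^2(\vt')-\sigma_t^2(\vt)-(b_0'-b_0)\big|\le CDv^* .
\]
By \eqref{key}, $b_0'-b_0\le C(e^r-1)v^*+CDv^*\le CDv^*$. Exchanging $\vt$ and $\vt'$ proves \eqref{inter}.

\emph{Step 3: the sharp bound.} Choose $\ell\le L$ with $|u_\ell|=D$. By symmetry, we may assume that $u_\ell=D$. At an occurrence $t$ of $A(\nu,v^*,\ell)$, put $S=X_{t-\ell}^2$ and write
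\[
\sigma_t^2(\vt)=b_\ell S+\Gamma,\qquad\sigma_t^2(\vt')=e^Db_\ell S+\Gamma' .
\]
By \eqref{rough}--\eqref{inter}, both $\Gamma$ and $|\Gamma'-\Gamma|/D$ are at most $C$ times the left-hand side of \eqref{patA}. Hence both are at most $C\kappa b_\ell S$. Using $D\le e^D-1$, we get
\[
\frac{\sigma_t^2(\vt')}{\sigma_t^2(\vt)}-1\ge\frac{e^D-1-C\kappa D}{1+C\kappa}\ge(1-2C\kappa)(e^D-1)
\]
at every occurrence. By \eqref{key}, the right-hand side is less than $e^r-1$. Since $(e^x-1)/x$ is increasing and $D\ge r$,
\[
\frac Dr\le\frac{e^D-1}{e^r-1}\le\frac1{1-2C\kappa}.
\]
Thus $D\le(1+2a)\rho$ for large $n$. The bound on $\lambda$ follows from Lemma \ref{lem:coef}(b), with $k=L$ and $a'$ small.\hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{thm:only}}\\
If $\psi=g\circ\lambda$, then $g$ is continuous on $\lambda(\Theta)$, because $\Theta$ is compact and $\psi$ and $\lambda$ are continuous. Theorem \ref{thm:upper} supplies a consistent estimator of $\lambda$, and hence of $\psi$.

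Conversely, suppose that $\psi$ is consistently estimable, and let $\lambda(\T)=\lambda(\T')$. By Lemma \ref{lem:coef}(c) with $\delta=0$, we have $\sup_{j\ge0}|u_j|\le C\|\T'-\T\|$. If this bound is at most $\rho$, then $|\log\sigma_t^2(\T')-\log\sigma_t^2(\T)|\le\rho$ for all $t$ and all data. The construction in the proof of Theorem \ref{thm:lower} then gives a single law in $\mP_\ep(\T)\cap\mP_\ep(\T')$, so $\psi(\T)=\psi(\T')$. Thus $\psi$ is locally constant on each level set of $\lambda$. The set $\{\lambda=l\}$ is the intersection of $\Theta$ with the hyperplane $\sum_j\beta_jl^{-j}=1$. It is convex, and so $\psi$ is constant on it.\hfill$\Box$\medskip

In the last two proofs we use a standard fact (see \citealp{berkes2003}). The strictly stationary GARCH process with parameter $\T$ and i.i.d.\ $N(0,1)$ innovations $\{z_t\mid t\in\mathbb Z\}$ is $\bar\sigma_tz_t$, where $\bar\sigma_t$ is a fixed measurable function of $(z_{t-1},z_{t-2},\ldots)$ and
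\begin{equation}\label{stat}
\bar\sigma_t^2=b_0(\T)+\sum_{j\ge1}b_j(\T)\bar\sigma_{t-j}^2z_{t-j}^2 .
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:dpd}}\\
Here the constants depend only on $\Theta$, $\T^*$ and $\gamma$, and we drop the superscript $(\gamma)$.

\emph{Step 1: the process.} Take $c_0\le h_0$ small enough that $\T=\T^*[-\delta,0]\in\Theta$ for $0<\delta\le c_0$. By \eqref{parts} and \eqref{tilt},
\[
0\le R_t:=\log\frac{\sigma_t^2(\T^*)}{\sigma_t^2(\T)}\le2\delta Y_t .
\]
Define the data recursively by
\[
X_t=s_tz_t,\qquad s_t^2=\sigma_t^2(\T)\exp\{\min(R_t,2\ep)\}.
\]
For $0\le u\le2\ep$, the $N(0,e^u)$ density is at least $e^{-u/2}\ge1-\ep$ times the $N(0,1)$ density. So the law $P$ of this process belongs to $\mP_\ep(\T)$. Let $\bar\sigma_t$ be the stationary volatility at $\T^*$. By \eqref{stat} and induction, $c\le s_t^2\le\sigma_t^2(\T^*)\le\bar\sigma_t^2$.

Since $\eta_t^2\ge z_t^2$, Lemma \ref{lem:memory}(b) gives
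\[
0\le g_t:=\log\frac{\sigma_t^2(\T^*)}{s_t^2}=(R_t-2\ep)_+\le2\delta\bar Y_t\,I(\bar Y_t>1/c_0).
\]
By the ergodic theorem,
\begin{equation}\label{gsmall}
\limsup_{n\to\infty}\frac1n\sum_{t=1}^ng_t^2\le4\delta^2\,\E\big[\bar Y_0^2I(\bar Y_0>1/c_0)\big]\quad a.s.
\end{equation}
The expectation does not depend on $\ep$ or $\delta$, and it tends to zero as $c_0\downarrow0$.

\emph{Step 2: the conditional mean of the objective.} A Gaussian integral gives
\[
m_t(\vt):=\E[q_t(\vt)\mid\mF_{t-1}]=(2\pi s_t^2)^{-\gamma/2}\,\Psi\Big(\log\frac{\sigma_t^2(\vt)}{s_t^2}\Big),
\]
where
\[
\Psi(u)=e^{-\gamma u/2}\big\{\gamma^{-1}(1+\gamma e^{-u})^{-1/2}-(1+\gamma)^{-3/2}\big\}.
\]
The difference $\Psi(0)-\Psi(u)$ is a positive multiple of the DPD between $N(0,1)$ and $N(0,e^u)$, so it is positive for $u\ne0$. The second derivative of $\Psi$ at zero is $-(2+\gamma^2)/\{4(1+\gamma)^{5/2}\}$. Also $\Psi(\infty)=0<\Psi(0)$ and $\Psi(-\infty)=-\infty$. Hence $\Psi(0)-\Psi(u)$ is at least $c\min(1,u^2)$ for all $u$, and at most $Cu^2$ for $u\ge0$. Using $\min(1,(y+g)^2)\ge\frac12\min(1,y^2)-g^2$, we obtain
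\begin{equation}\label{drift}
m_t(\T^*)-m_t(\vt)\ge c\,\xi_t(\vt)-Cg_t^2,\qquad
\xi_t(\vt)=\sigma_t^{-\gamma}(\T^*)\min\Big\{1,\log^2\frac{\sigma_t^2(\vt)}{\sigma_t^2(\T^*)}\Big\}.
\end{equation}

\emph{Step 3: separation.} Let $\Theta_\delta=\{\vt\in\Theta:\lambda(\vt)\le e^{-\delta/2}\lambda(\T^*)\}$, which is the set in the theorem. Fix $\vt\in\Theta_\delta$. By Lemma \ref{lem:coef}(a) and (c), some $1\le j\le J$ has $|b_j(\vt)-b_j(\T^*)|\ge c\delta$.

Split time into consecutive blocks of length $J+1$, and choose $K$ with $P(\bar\sigma_0^2\le K)>1/2$. Call a block with first time $t_0$ ready if $\sigma_{t_0}^2(\T^*)\le K$. By the ergodic theorem along these first times, almost surely at least half of the blocks up to time $n$ are ready for all large $n$.

Consider a ready block. As long as its observations lie in $[0,1]$, Lemma \ref{lem:coef}(a) shows that $c\le s_t^2\le\sigma_t^2(\T^*)\le C$. So the conditional density of $(X_{t_0},\ldots,X_{t_0+J-1})$ given $\mF_{t_0-1}$ is at least $c$ on $[0,1]^J$. At $t=t_0+J$, the difference $\sigma_t^2(\vt)-\sigma_t^2(\T^*)$ has the form $A+BX_{t-j}^2$, where $|B|\ge c\delta$ and $A$ does not involve $X_{t-j}$. The set $\{x\in[0,1]:|A+Bx^2|<|B|/8\}$ has Lebesgue measure at most $1/2$. Therefore $\xi_t(\vt)\ge c\delta^2$ with conditional probability at least $c$.

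Let $\mathcal N_n\subset\Theta_\delta$ be an $n^{-3}$-net of $\Theta_\delta$ whose size is polynomial in $n$. By Lemma \ref{lem:chernoff}, a union bound and the Borel--Cantelli lemma, almost surely for large $n$,
\begin{equation}\label{sep}
\min_{\vt\in\mathcal N_n}\sum_{t=1}^n\xi_t(\vt)\ge c\delta^2n.
\end{equation}

\emph{Step 4: the posterior.} The variables $q_t(\vt)$ are uniformly bounded. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely for large $n$ we have $|\sum_{t\le n}(q_t-m_t)|\le n^{2/3}$ on $\mathcal N_n\cup\{\T^*\}$. Moreover, $q_t$ has a bounded derivative with respect to $\log\sigma_t^2$. Lemma \ref{lem:coef}(c) then shows that $Q_n$ is $Cn^2$-Lipschitz on $\Theta$. Combining these facts with \eqref{gsmall}--\eqref{sep}, and taking $c_0$ small enough, we get
\[
\sup_{\vt\in\Theta_\delta}Q_n(\vt)\le Q_n(\T^*)-c\delta^2n
\]
almost surely for large $n$. On the ball of radius $n^{-2}$ around $\T^*$ we have $Q_n\ge Q_n(\T^*)-C$, and the prior mass of this ball is at least a fixed negative power of $n$. Hence $\pi_\gamma(\Theta_\delta\mid\bX)\to0$ almost surely.

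Finally, with $l=e^{\delta/2}\lambda(\T)$, the condition $\lambda(\vt)\ge l$ is the linear inequality $\sum_j\beta_jl^{-j}\ge1$. As $\Theta$ is bounded, every limit point of the posterior mean satisfies it.\hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{thm:repair}}\\
The set in (i) is the intersection of $\Theta$ with two closed half-spaces. By Theorem \ref{thm:upper}, it contains $\mC_n$ with probability tending to one uniformly. This proves (i).

For (ii), write $X_t=\bar\sigma_tz_t$. By \eqref{stat} and Lemma \ref{lem:coef}(a),
\[
0\le\bar\sigma_t^2-\sigma_t^2(\T)\le C\lambda(\T)^t\bar\sigma_1^2 .
\]
In particular $\eta_t^2\ge z_t^2$, so Lemma \ref{lem:memory}(b) gives $\max_{t\le n}Y_t=O_P(n^{1/4})$. If $\|\vt-\T\|\le n^{-1/3}$, then Lemma \ref{lem:coef}(c) and \eqref{parts}, with $h=Cn^{-1/3}$, yield
\[
\Big|\frac{\sigma_t^2(\vt)}{\sigma_t^2(\T)}-1\Big|\le(e^h-1)(1+Y_t).
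\]
Therefore $\sigma_t^2(\vt)/\bar\sigma_t^2\to1$ in probability, uniformly over these $\vt$ and over $n/2<t\le n$.

Since $\ep$ is fixed, we can fix $x_-<x_r$ and $x_+>e^{-r}x_r$ such that
\[
G(x_-)\ge(1-\ep)G(x_r),\qquad1-G(x_+)\ge(1-\ep)\big(1-G(e^{-r}x_r)\big).
\]
Apply Lemma \ref{lem:chernoff} in the filtration of $\{z_t\}$, together with a union bound over the patterns. With probability tending to one, on every frequent pattern the frequencies of $\{z_t^2<x_-\}$ and $\{z_t^2>x_+\}$ exceed the respective right-hand sides of \eqref{test}. By the uniform convergence above, with probability tending to one these events imply the corresponding events in \eqref{test} for every $\vt$ in the ball. So the ball lies in $\mC_n$. The last assertion holds because the total variation distance between the two posteriors then equals $\pi_\gamma(\Theta\setminus\mC_n\mid\bX)$.\hfill$\Box$

\end{document}
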